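# Random Douglas–Rachford Splitting Beyond the Strong Convexity Bound: A Sharp Leverage Condition and Optimal Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random Douglas–Rachford method of Briceño-Arias, Chierchia, Chouzenoux and Pesquet moves an amount $\rho$ of strong convexity from the conjugate losses to the linear step. This amount is required not to exceed the modulus actually available. We show that mini-batch sampling makes the requirement unnecessary. For arbitrary convex losses, the method converges almost surely under an explicit condition involving the batch size and the leverage scores of the data, although the shifted operators need not be monotone. For large primal steps, the condition is exact in mean square for single samples and for full batches, and sharp within a factor of two in between. On sums of $L$ terms with condition number $\kappa$, every previously admissible choice of $\rho$ needs order $L\sqrt\kappa$ proximal evaluations per digit of accuracy in the worst case. A larger $\rho$ yields the optimal order $L+\sqrt{L\kappa}$.

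## 1 Introduction

Random sweeping allows the Douglas–Rachford method to process a large training set a few samples at a time. Its convergence is usually deduced from the nonexpansiveness of the deterministic iteration [2, 3], so the admissible parameters do not depend on the sampling. The algorithm designed in [1] for sparse logistic regression follows this route and has one additional parameter. With $B$ blocks of variables and losses having $\beta$-Lipschitz gradients, the relevant conjugates are $(B\beta)^{-1}$-strongly convex. The term $\rho\|\cdot\|^2/2$ is subtracted from them and handled in the linear step. The condition $B\beta\rho\le1$ keeps the remainder convex, and it forces $\rho=0$ for nonsmooth losses.

Such a shift amounts to using two different step sizes, a situation that is well understood without sampling. Dao and Phan [4] related the two steps to monotonicity moduli. Briceño-Arias, Roldán and Taylor [5] obtained sharp ranges and rates under cocoercivity. Nilsson, Åkerman and Giselsson [6] found the exact parameter region for convex functions, and Santamaria [7] extended it to variable relaxation.

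For finite sums, the order $L+\sqrt{L\kappa}$ is reached by other randomized proximal methods, such as Point-SAGA [8] and stochastic primal-dual schemes [9, 10]. It cannot be improved in high dimension [11]. Among gradient methods, MISO is known to tolerate much larger steps under random sampling than its majorization principle suggests [12].

In this paper, we ask how large $\rho$ can be when the samples are drawn at random, and whether anything is gained by exceeding $(B\beta)^{-1}$. Firstly, we prove that the smoothness bound can be replaced by a condition on leverage scores, and we show that this condition is sharp. With a full batch and large primal steps it reduces to the bound of [6], while small batches give a much larger region. Secondly, we prove that within the previous ranges, sampling never reduces the worst-case order of work. Finally, we show that the same iteration becomes optimal on finite sums once $\rho$ is increased. Thus the optimal order, known for other methods, is reached by the algorithm of [1] only outside its known convergence region.

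The proofs draw on three existing ideas. These are the expected separable overapproximation of [13], the unequal weighting of primal and dual errors used in projective splitting [14], and a function of Douglas–Rachford envelope type [15]. Related Bregman terms appear in [6, 7].

Section 2 establishes the convergence condition and its sharpness. Section 3 contains the complexity bounds. Section 4 treats sparse classification without strong convexity, and Section 5 concludes.

**Notation.** All spaces are Euclidean, and $\Gamma_0(\mathcal H)$ is the class of proper lower semicontinuous convex functions on $\mathcal H$. We use the standard properties of proximity operators and conjugates [17]. The iteration index $[i]$ is often dropped. A superscript $+$ then marks the next iterate, and $\mathsf E_S$ is the expectation over the current mini-batch. The symbol $\lesssim$ denotes an inequality up to an absolute constant.

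## 2 Optimization method

**Problem 1.** Let $L\ge2$. For $b\in\{1,\dots,B\}$ and $\ell\in\{1,\dots,L\}$, let $f_b\in\Gamma_0(\mathcal H_b)$ and $h_\ell\in\Gamma_0(\mathcal G_\ell)$, and let $A_{\ell,b}\colon\mathcal H_b\to\mathcal G_\ell$ be linear operators, not all zero. The goal is to minimize
$$F(w)=\sum_{b=1}^Bf_b(w_b)+\sum_{\ell=1}^Lh_\ell\Big(\sum_{b=1}^BA_{\ell,b}w_b\Big).$$
We assume that there exist $\bar w$ and $\bar v_\ell\in\partial h_\ell(\sum_bA_{\ell,b}\bar w_b)$ such that $-\sum_\ell A_{\ell,b}^*\bar v_\ell\in\partial f_b(\bar w_b)$ for every $b$. For real-valued losses, this only means that a minimizer exists.

Set $A\colon w\mapsto(A_{\ell,b}w_b)_{\ell,b}$ and $M_b=\sum_\ell A_{\ell,b}^*A_{\ell,b}$, so that $\|A\|^2=\max_b\|M_b\|$. Fix $\tau_b>0$, $\gamma>0$, $\mu\in\left]0,2\right[$ and $\rho\ge0$ with $\xi=\gamma\rho<1$. Define
$$\hat\gamma=\frac{\gamma}{1+\xi},\qquad\alpha=\frac{1-\xi}{1+\xi},\qquad\eta=\frac{\mu}{1+\xi},\qquad C_b=(\mathrm{Id}+\tau_b\hat\gamma M_b)^{-1}.\tag{1}$$
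The initial point $(t,s)$ is deterministic. The mini-batches $S\subset\{1,\dots,L\}$ are independent and uniformly distributed among the subsets of size $m$. We write $p=m/L$ and $p'=(m-1)/(L-1)\le p$.

**Algorithm 1.** At each iteration, draw $S$ and perform
$$\left\lfloor\begin{aligned}
&\text{for }b=1,\dots,B\\
&\quad w_b=C_b\Big(t_b-\frac{\tau_b}{1+\xi}\sum\nolimits_\ell A_{\ell,b}^*s_{\ell,b}\Big)\\
&\quad x_b=\operatorname{prox}_{\tau_bf_b}(2w_b-t_b),\qquad t_b^+=t_b+\mu(x_b-w_b)\\
&\text{for }\ell\in S\\
&\quad v_{\ell,b}=\frac{s_{\ell,b}+\gamma A_{\ell,b}w_b}{1+\xi}\quad(1\le b\le B)\\
&\quad g_\ell=\sum\nolimits_b(2v_{\ell,b}-s_{\ell,b}),\qquad q_\ell=\operatorname{prox}_{B(1-\xi)h_\ell/\gamma}(g_\ell/\gamma)\\
&\quad s_{\ell,b}^+=s_{\ell,b}+\mu\Big(\frac{g_\ell-\gamma q_\ell}{B(1-\xi)}-v_{\ell,b}\Big)\quad(1\le b\le B).
\end{aligned}\right.$$
The other $s_\ell$ are unchanged, and the sum defining $w_b$ is updated incrementally.

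This is the method of [1] with constant parameters common to all samples, no errors, and all primal blocks active. The dual step uses the $w$ just computed, as in the proof of [1, Proposition 1]; the listing printed there has the preceding one.

We also consider a variant in which the primal step is shifted as well.

**Algorithm 2.** Run Algorithm 1 with the updates of $x_b$ and $t_b$ replaced by
$$x_b=\operatorname{prox}_{\alpha\tau_bf_b}\big(w_b+\alpha(w_b-t_b)\big),\qquad t_b^+=t_b+\frac{p\mu}{1-\xi}(x_b-w_b).$$

### 2.1 Convergence

The data enter the next result only through
$$\lambda=\max_{\ell,b}\ \tau_b\hat\gamma\,\|A_{\ell,b}C_bA_{\ell,b}^*\|\qquad\text{and}\qquad c=\max_b\|C_b\|.\tag{2}$$
The number $\lambda$ is the largest ridge leverage score of a sample within a block.

**Proposition 1.** *For Algorithm 1, assume that $c<1/2$ and set*
$$\theta=\omega\,\big(p'+(1-p')\lambda\big),\qquad\omega=\frac{\mu+(2-\mu)c}{\mu(1-2c)}.$$
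*For Algorithm 2, make no assumption on $c$ and set $\theta=p+\lambda$. Suppose that*
$$\mu(1-\xi+2\theta\xi)<2(1-\xi^2).\tag{3}$$
*Then $(w^{[i]})_{i\in\mathbb N}$ is bounded in mean square and converges almost surely to a random solution of Problem 1.*

*Proof.* By (1), condition (3) is equivalent to
$$\varepsilon:=\alpha-\frac\eta2\big(\alpha+(1-\alpha)\theta\big)>0.$$

*Step 1: normalization.* Define $v_\ell,g_\ell,q_\ell$ for all $\ell$, whether sampled or not, and set
$$y^*_{\ell,b}=\frac{g_\ell-\gamma q_\ell}{B(1-\xi)}\in\partial h_\ell(q_\ell),\qquad y_{\ell,b}=A_{\ell,b}w_b+\frac{1-\xi}{\gamma}(v_{\ell,b}-y^*_{\ell,b}).$$
Since $2v_{\ell,b}-s_{\ell,b}=(1-\xi)v_{\ell,b}+\gamma A_{\ell,b}w_b$, we have $\sum_by_{\ell,b}=q_\ell$.

Keeping the same letters, divide $w_b,t_b,x_b$ by $\sqrt{\tau_b}$, divide $v,y^*$ by $\sqrt{\hat\gamma}$, and multiply $y$ by $\sqrt{\hat\gamma}$. Put $r=-\sqrt{\hat\gamma}\,s/\gamma$, $z=(t,r)$, and
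$$Kw=\big(\sqrt{\tau_b\hat\gamma}\,A_{\ell,b}w_b\big)_{\ell,b},\qquad f(w)=\sum_bf_b(\sqrt{\tau_b}\,w_b),\qquad h(y)=\sum_\ell h_\ell\Big(\sum_by_{\ell,b}/\sqrt{\hat\gamma}\Big).$$
The operator $C=(\mathrm{Id}+K^*K)^{-1}$ is block diagonal with blocks $C_b$. Let $(a,\nu)=(1,\mu)$ for Algorithm 1 and $(a,\nu)=(\alpha,p\eta)$ for Algorithm 2. Both algorithms become
$$w=C(t+K^*r),\qquad v=Kw-r,\qquad\text{whence}\quad w-t=-K^*v,\tag{4}$$
$$x=w+ad,\quad x^*:=w-t-d\in\partial f(x),\qquad y=Kw+\alpha\delta,\quad y^*=v-\delta\in\partial h(y),\tag{5}$$
$$t^+=t+\nu d,\qquad r^+=r+\eta\Pi\delta.\tag{6}$$
Here (5) defines $d$ and $\delta$, which are continuous functions of $z$, and $\Pi$ is the projector onto the components indexed by $S$.

Let $Z=\{z: d=0,\ \delta=0\}$. Then $z\in Z$ if and only if $-K^*v\in\partial f(w)$ and $v\in\partial h(Kw)$. In that case $w$ solves the rescaled problem. The map $z\mapsto(w,v)$ is bijective, so $Z\ne\varnothing$.

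*Step 2: two identities.* Fix $\bar z\in Z$, with associated pair $(\bar w,\bar v)$. Subtract from each variable its value at $\bar z$, and replace $f$ and $h$ by
$$f(\bar w+\cdot)-f(\bar w)+\langle K^*\bar v,\cdot\rangle\qquad\text{and}\qquad h(K\bar w+\cdot)-h(K\bar w)-\langle\bar v,\cdot\rangle.$$
Relations (4)–(6) are preserved. The new functions are nonnegative and vanish at $0$, so $\langle x,x^*\rangle\ge f(x)$ and $\langle y,y^*\rangle\ge h(y)$. Hence
$$G:=\langle x,x^*\rangle+\langle y,y^*\rangle\ge f(x)+h(y)\ge0.\tag{7}$$
By (4), $\langle w,w-t\rangle+\langle Kw,v\rangle=0$. Expanding $G$ with (5) therefore gives
$$\langle(1-a)w+at,d\rangle+\langle(1-\alpha)Kw+\alpha r,\delta\rangle=-G-a\|d\|^2-\alpha\|\delta\|^2.\tag{8}$$

Next, $H=KCK^*$ satisfies $0\preceq H\preceq\mathrm{Id}$, and its diagonal blocks satisfy $\|H_{\ell\ell}\|\le\lambda$. Two distinct indices both belong to $S$ with probability $pp'$. Consequently,
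$$\begin{aligned}\mathsf E_S\langle\Pi\delta,H\Pi\delta\rangle&=pp'\langle\delta,H\delta\rangle+p(1-p')\sum_\ell\langle\delta_\ell,H_{\ell\ell}\delta_\ell\rangle\\&\le p\big(p'+(1-p')\lambda\big)\|\delta\|^2.\end{aligned}\tag{9}$$

*Step 3: descent for Algorithm 2.* Let $P\colon z\mapsto(w,Kw)$ be the orthogonal projector onto the graph of $K$, and set
$$V(z)=\frac{1-\alpha}2\|Pz\|^2+\frac\alpha2\|z\|^2.\tag{10}$$
The left side of (8) is $\langle\nabla V(z),(d,\delta)\rangle$. The increment $z^+-z$ has mean $p\eta(d,\delta)$ and second moment at most $p\eta^2\|(d,\delta)\|^2$.

We have $\|P(0,r)\|^2=\langle r,Hr\rangle$. Since $p'\le p$, the equality in (9) shows that the variance of $P(z^+-z)$ is at most $p\eta^2\lambda\|\delta\|^2$. Its second moment is thus at most $p\eta^2(p+\lambda)\|(d,\delta)\|^2$. Expanding (10), we obtain
$$\mathsf E_SV(z^+)\le V(z)-p\eta\big(G+\varepsilon\|d\|^2+\varepsilon\|\delta\|^2\big).\tag{11}$$

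*Step 4: descent for Algorithm 1.* Now $a=1$, and (10) no longer matches (8). Let $e=(f+\|\cdot\|^2/2)^*$. This function is nonnegative, vanishes at $0$, and has the $1$-Lipschitz gradient $\operatorname{prox}_f$. Set
$$\begin{aligned}\Psi(z)&=\tfrac12\|Kw\|^2-\tfrac12\|w\|^2+e(2w-t),\\ V(z)&=(1-\alpha)\Psi(z)+\frac\alpha2\|r\|^2+\frac{p\eta}{2\mu}\|t\|^2.\end{aligned}\tag{12}$$
Since $c<1/2$, we have $K^*K\succeq\mathrm{Id}$, and hence $\Psi\ge0$.

Write $\zeta=\eta K^*\Pi\delta$ and $\Delta=w^+-w=C(\mu d+\zeta)$. As $\nabla e(2w-t)=w+d$, the descent lemma gives
$$\begin{aligned}\Psi(z^+)-\Psi(z)&\le\big\langle(K^*K-\mathrm{Id})(w+\tfrac12\Delta),\Delta\big\rangle+\langle w+d,2\Delta-\mu d\rangle+\tfrac12\|2\Delta-\mu d\|^2\\&=\langle w,\zeta\rangle+\tfrac12R,\end{aligned}$$
where
$$R=\langle\Delta,(C^{-1}+2\,\mathrm{Id})\Delta\rangle+4(1-\mu)\langle d,\Delta\rangle-\mu(2-\mu)\|d\|^2.\tag{13}$$
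We have $\mathsf E_S\langle w,\zeta\rangle=p\eta\langle Kw,\delta\rangle$. Expanding the two squares in $V$ and using (8), we get
$$\mathsf E_SV(z^+)\le V(z)-p\eta\Big(G+\big(1-\tfrac\mu2\big)\|d\|^2+\alpha\big(1-\tfrac\eta2\big)\|\delta\|^2\Big)+\frac{1-\alpha}2\,\mathsf E_SR.\tag{14}$$

In an orthonormal eigenbasis of $C$, with eigenvalues $c_j\in\left]0,c\right]$, the quantity $R$ is the sum over $j$ of
$$-\mu(1-2c_j)(2-\mu+\mu c_j)\,d_j^2+2c_j(2-\mu+2\mu c_j)\,d_j\zeta_j+c_j(1+2c_j)\,\zeta_j^2.$$
The maximum of this concave function of $d_j$ is
$$\frac{c_j\zeta_j^2}{1-2c_j}\Big(1+\frac{c_j(2-\mu)^2}{\mu(2-\mu+\mu c_j)}\Big)\le\omega\,c_j\zeta_j^2.$$
Thus $R\le\omega\langle\zeta,C\zeta\rangle=\omega\eta^2\langle\Pi\delta,H\Pi\delta\rangle$. By (9) and (14),
$$\mathsf E_SV(z^+)\le V(z)-p\eta\Big(G+\big(1-\tfrac\mu2\big)\|d\|^2+\varepsilon\|\delta\|^2\Big).\tag{15}$$

*Step 5: conclusion.* Undo the centering and write $V_{\bar z}(z)$ for the function (10) or (12). It dominates a positive multiple of $\|z-\bar z\|^2$ and vanishes at $z=\bar z$. It is jointly continuous in $(\bar z,z)$, because the centered $e$ is a Bregman distance of the original $e$, which is continuously differentiable.

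By (11) or (15), $(V_{\bar z}(z^{[i]}))_i$ is a nonnegative supermartingale and $\sum_i\mathsf E\|(d^{[i]},\delta^{[i]})\|^2<+\infty$. This gives boundedness in mean square. Moreover, almost surely, $(z^{[i]})_i$ is bounded, $(d^{[i]},\delta^{[i]})\to0$, and $V_{\bar z}(z^{[i]})$ converges for every $\bar z$ in a countable dense subset of $Z$. Uniform continuity on compact sets extends the last property to all $\bar z\in Z$.

Any cluster point $z^\infty$ of $(z^{[i]})_i$ belongs to $Z$. The convergent sequence $V_{z^\infty}(z^{[i]})$ tends to $0$ along a subsequence, so $z^{[i]}\to z^\infty$. ∎

**Remark 1.**

(i) Condition (3) holds whenever
$$\gamma\rho\le1-\mu\theta.\tag{16}$$
Indeed, its left side is then at most $(1-\xi)(\mu+2\xi)$.

(ii) No smoothness is assumed, and $\rho$ can be arbitrarily large when $\mu\theta<1$ and $\gamma$ is small. The functions obtained by subtracting $\rho\|\cdot\|^2/2$ from the conjugate losses are then nonconvex in general.

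(iii) If $\mathcal G_\ell=\mathbb R$ for all $\ell$, the scores of block $b$ in (2) sum to $\operatorname{tr}(\mathrm{Id}-C_b)<\dim\mathcal H_b$. When they are evenly spread, $\lambda=O(\max_b\dim\mathcal H_b/L)$. A feature carried by a single sample can instead bring $\lambda$ close to $1$.

(iv) If the $M_b$ are invertible, then $c\to0$ and $\omega\to1$ as $\min_b\tau_b\to+\infty$.

### 2.2 Sharpness

Let $B=1$, $\mathcal H_1=\mathbb R^N$ and $L=nN$ with $n\ge2$. Split the samples into $N$ groups of size $n$, and let each sample of the $j$-th group observe the $j$-th coordinate of $w$. Then $C=c\,\mathrm{Id}$ and $\lambda=(1-c)/n$. As $\tau_1\to+\infty$, the constant $\theta$ of Algorithm 1 tends to
$$\theta_\infty=p'+(1-p')/n.$$

**Proposition 2.** *For these data, fix $\gamma,\rho,\mu$ and suppose that one of the following holds:*

(i) *$\gamma\rho>1-\mu\theta_\infty/2$;*

(ii) *$m\in\{1,L\}$ and $\mu(1-\xi+2\theta_\infty\xi)>2(1-\xi^2)$.*

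*Then there exist convex quadratic losses such that, for $f_1=0$ and every sufficiently large $\tau_1$, Algorithm 1 satisfies $\sup_i\mathsf E\|w^{[i]}\|^2=+\infty$ from some initial point.*

*Proof.* We use the variables of Step 1. Let $h_\ell=\beta_\ell(\cdot)^2/2$ with $\beta_\ell\ge0$. Let $J$ be the diagonal matrix with entries $J_\ell=(1+\alpha\beta_\ell/\hat\gamma)^{-1}$, which range over $\left]0,1\right]$. Let $Q$ be the orthogonal projector onto $\operatorname{ran}A$, which averages within each group. Then
$$Kw=cKt+(1-c)Qr,\qquad y=J(Kw+\alpha v),\qquad Kt^+=(1-\mu)Kt+\mu Kw.$$

The state $(Kt,r)\in\operatorname{ran}A\times\mathbb R^L$ is therefore multiplied at each iteration by a random matrix $T_S$. This matrix depends continuously on $(c,J)$, including at $c=0$ and $J_\ell=0$. So does the spectral radius of the map $\Sigma\mapsto\mathsf E_S(T_S\Sigma T_S^\top)$ on symmetric matrices. We first show that this radius exceeds $1$ for $c=0$ and some $J$ with entries in $\{0,1\}$. Note that $c=0$ gives $Kw=Qr$ and $v=Qr-r$.

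In case (i), take $J=0$, so that $\delta=-Qr/\alpha$. The equality in (9), with $H=Q$, gives
$$\mathsf E_S\|Qr^+\|^2=\Big(1-2p\frac\eta\alpha+p\theta_\infty\frac{\eta^2}{\alpha^2}\Big)\|Qr\|^2.$$
The factor exceeds $1$ because $\eta/\alpha=\mu/(1-\xi)>2/\theta_\infty$.

When $m=L$, case (ii) coincides with case (i). When $m=1$, take $J_\ell=0$ for one sample of each group and $J_\ell=1$ for the others. For each $\ell$, either $y_\ell=0$ or $y_\ell^*=0$, so $\langle y,y^*\rangle=0$. Also $\langle Qr,v\rangle=0$. With
$$W(r)=\frac{1-\alpha}2\|Qr\|^2+\frac\alpha2\|r\|^2,$$
these two relations give $\langle\nabla W(r),\delta\rangle=-\alpha\|\delta\|^2$. Hence
$$\mathsf E_SW(r^+)=W(r)+p\eta\Big(\frac\eta2\Big(\alpha+\frac{1-\alpha}n\Big)-\alpha\Big)\|\delta\|^2,$$
and the coefficient of $\|\delta\|^2$ is positive by (ii).

The linear map $r\mapsto\delta$ is injective. Indeed, if $\delta=0$, then $Qr$ vanishes at one sample of each group, so $Qr=0$. Moreover, $v$ vanishes at the other samples and sums to zero on each group, so $v=0$ and $r=0$. It follows that $\mathsf EW(r^{[i]})$ grows geometrically when $r^{[0]}\ne0$.

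By continuity, the spectral radius exceeds $1$ for some $J$ with entries in $\left]0,1\right]$ and all small $c>0$. Rank-one positive matrices span the symmetric matrices, so $\mathsf E\|z^{[i]}\|^2$ is unbounded for some initial point.

Finally, $t^+=(1-\mu)t+\mu w$, and $r^+-(\mathrm{Id}-\eta\Pi J)r$ is linear in $w$. Since $\mu$ and all $\eta J_\ell$ lie in $\left]0,2\right[$, the map $(t,r)\mapsto((1-\mu)t,(\mathrm{Id}-\eta\Pi J)r)$ is a strict contraction in mean square. If $\mathsf E\|w^{[i]}\|^2$ were bounded, Minkowski's inequality would bound $\mathsf E\|z^{[i]}\|^2$, a contradiction. ∎

**Remark 2.**

(i) For large $\tau_1$, (3) thus gives the exact boundary of mean-square stability when $m=1$ or $m=L$. For every other batch size, (16) and Proposition 2(i) locate the critical value of $1-\gamma\rho$ between $\mu\theta_\infty/2$ and $\mu\theta_\infty$.

(ii) By (5) and (6), the dual update is a Douglas–Rachford step with step-size ratio $\alpha\le1$ and relaxation $\eta/\alpha$. For $\theta=1$, (3) reads $\eta/\alpha<2$, which is the bound of [6, Theorem 3.3]. With sampling, (16) permits the relaxation $1/\theta$.

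(iii) Take $\mu=1$, $1/2<\gamma\rho<1-1/n$ and $\tau_1$ large. The single-sample method converges on every instance of Problem 1 with these data. The full-batch method with the same parameters diverges on a quadratic instance.

## 3 Computational complexity

In this section, every $f_b$ is $\sigma$-strongly convex and every $h_\ell$ has a $\beta$-Lipschitz gradient, with $\sigma,\beta>0$. The set $Z$ is then a singleton $\{\bar z\}$. We put
$$\kappa=B\beta\|A\|^2/\sigma,\qquad X=\max_{\ell,b}\|A_{\ell,b}\|.$$
An iteration evaluates $pL$ proximity operators of the losses.

### 3.1 Lower bound for the usual parameters

Consider the condition
$$\mu\le2\Big(1-\gamma\rho+\frac{\gamma}{B\beta}\Big).\tag{17}$$
It holds in the range $B\beta\rho\le1$ of [1], and also in the full-batch range $\mu<2(1-\gamma\rho)$ of Remark 2(ii).

**Proposition 3.** *Fix any data with $\sum_\ell\dim\mathcal G_\ell>\sum_b\dim\mathcal H_b$, any batch size, and any parameters satisfying (17). Let $f_b=\sigma\|\cdot\|^2/2$. For one of the two choices $h_\ell\equiv\beta\|\cdot\|^2/2$ and $h_\ell\equiv0$, and for some initial point, Algorithm 1 satisfies*
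$$\limsup_{i\to+\infty}\big(\mathsf E\|z^{[i]}-\bar z\|^2\big)^{1/(2i)}\ge1-p\sqrt{8/\kappa}.$$

*Proof.* In both cases $\bar z=0$ and the mean map $z\mapsto\mathsf E_Sz^+$ is linear. By Jensen's inequality, it suffices to bound its spectral radius from below. Set $\phi=\gamma/(B\beta)$.

Let $h_\ell=\beta\|\cdot\|^2/2$. By the dimension assumption, there is $(\psi_\ell)_\ell\ne0$ with $\sum_\ell A_{\ell,b}^*\psi_\ell=0$ for all $b$. In the original variables, the point $t=0$, $s_{\ell,b}=\psi_\ell$ gives
$$w=x=0,\qquad v=\frac s{1+\xi},\qquad y^*=\frac{1-\xi}{1-\xi+\phi}\,v.$$
This point is an eigenvector of the mean map. By (17), its eigenvalue satisfies
$$1-\frac{p\mu\phi}{(1+\xi)(1-\xi+\phi)}\ge1-2p\phi.$$

Now let $h_\ell=0$. Choose $b$ and a unit vector $u\in\mathcal H_b$ with $M_bu=\|A\|^2u$. Set $k=\sqrt{\tau_b\hat\gamma}\,\|A\|$ and $j=(1+\tau_b\sigma)^{-1}$. By (4)–(6), the mean map acts on the plane with basis $(u,0)$, $(0,Ku/k)$ as $\mathrm{Id}-Y$, where
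$$Y=\frac1{1+k^2}\begin{pmatrix}\mu(jk^2+1-j)&\mu(1-2j)k\\-p\eta k&p\eta\end{pmatrix}.$$
We have $\det Y=\mu p\eta(1-j)/(1+k^2)$ and $\operatorname{tr}Y\ge\mu jk^2/(1+k^2)$. Therefore
$$0<\frac{\det Y}{\operatorname{tr}Y}\le\frac{p\eta(1-j)}{jk^2}=\frac{p\mu}{\phi\kappa}.$$
The reciprocals of the two eigenvalues of $Y$ sum to $\operatorname{tr}Y/\det Y$. One eigenvalue thus has modulus at most $4p/(\phi\kappa)$.

The claim follows from $\min\{2p\phi,\,4p/(\phi\kappa)\}\le p\sqrt{8/\kappa}$. ∎

For large $\kappa$, each further digit of accuracy therefore costs at least of order $L\sqrt\kappa$ proximal evaluations, whatever the batch size.

### 3.2 Accelerated linear rate

It is convenient to prescribe $\alpha\in\left]0,1\right]$ and $\hat\gamma$. By (1), they determine $\gamma=2\hat\gamma/(1+\alpha)$ and $\rho=(1-\alpha)/(2\hat\gamma)$.

**Proposition 4.** *Let $\mu=1$ and $\hat\gamma=B\beta\sqrt{\alpha/\kappa}$, with one of the following settings.*

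(i) *Algorithm 1 is used, and the $M_b$ are invertible with condition numbers at most $\chi$. With $\lambda_0=\max_{\ell,b}\|A_{\ell,b}M_b^{-1}A_{\ell,b}^*\|$, take*
$$\tau_b=4\|M_b^{-1}\|/\hat\gamma,\qquad\alpha=6(\lambda_0+p\chi),$$
*and assume that $\alpha\le1/2$.*

(ii) *Algorithm 2 is used, with arbitrary data and*
$$\tau_b=\frac1{\hat\gamma\|A\|^2},\qquad\alpha=\min\Big\{1,\ 2\Big(p+\frac{X^2}{\|A\|^2}\Big)\Big\}.$$

*Let $V$ be the corresponding function (12) or (10), centered at $\bar z$. Then, for an absolute constant $c_0>0$,*
$$(\forall i\in\mathbb N)\qquad\mathsf EV(z^{[i]})\le\Big(1-\frac{c_0\,p}{1+\sqrt{\alpha\kappa}}\Big)^iV(z^{[0]}).$$

*Proof.* We use the centered variables, and note that $1/2\le\eta\le1$. Strong convexity gives $\langle x,x^*\rangle\ge\sigma\sum_b\tau_b\|x_b\|^2$. The gradient of $h$ is $(B\beta/\hat\gamma)$-Lipschitz, so the Baillon–Haddad theorem gives $\langle y,y^*\rangle\ge\hat\gamma\|y^*\|^2/(B\beta)$. With our choice of $\hat\gamma$,
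$$\hat\gamma\|A\|^2\sum_b\tau_b\|x_b\|^2+\alpha\|y^*\|^2\le\sqrt{\alpha\kappa}\,G.\tag{18}$$
The first term is always at least $\|Kx\|^2$, and it equals $\|x\|^2$ in setting (ii). It suffices to find $D\ge0$ such that
$$\mathsf E_SV(z^+)\le V(z)-\frac p8D\qquad\text{and}\qquad V(z)\lesssim(1+\sqrt{\alpha\kappa})D.\tag{19}$$

(i) Here $4\,\mathrm{Id}\preceq K^*K\preceq4\chi\,\mathrm{Id}$, $c=1/5$ and $\lambda\le\lambda_0$. Since $\mu=1$, (13) becomes
$$R=\sum_jc_j(1+2c_j)(d_j+\zeta_j)^2-\|d\|^2\le3\langle\zeta,C\zeta\rangle-\tfrac25\|d\|^2.$$
By (9), $\mathsf E_S\langle\zeta,C\zeta\rangle\le p\eta^2\alpha\|\delta\|^2/6$. As $\alpha\le1/2$, (14) yields
$$\mathsf E_SV(z^+)\le V(z)-p\eta\Big(G+\frac\alpha4\|\delta\|^2\Big)-\frac1{10}\|d\|^2.$$
Since $p\chi\le1/12$, the first part of (19) holds with $D=G+\alpha\|\delta\|^2+\chi\|d\|^2$.

For the second part, $2w-t=x+x^*$ gives
$$e(2w-t)=\tfrac12\|x\|^2+\langle x,x^*\rangle-f(x)\le\tfrac12\|x\|^2+G.$$
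Insert $r=Kw-v$ and $t=w+K^*v$ into (12), and use $K^*K\succeq\mathrm{Id}$ and $p\|K\|^2\le\alpha$. Then substitute $w=x-d$ and $v=y^*+\delta$. This gives
$$V(z)\lesssim G+\|Kx\|^2+\|Kw\|^2+\alpha\|v\|^2\lesssim D+\|Kx\|^2+\alpha\|y^*\|^2,$$
and (18) completes the proof of (19).

(ii) Here $\|K\|=1$ and $\lambda\le X^2/\|A\|^2$. Hence $(1-\alpha)\theta\le\alpha/2$ and $\varepsilon\ge\alpha/4$. By (11),
$$\mathsf E_SV(z^+)\le V(z)-\frac p8D,\qquad D=G+\alpha\|d\|^2+\alpha\|\delta\|^2.\tag{20}$$
Moreover, $2V(z)=\|Pz\|^2+\alpha\|z-Pz\|^2$ and $z-Pz=(K^*v,-v)$. Therefore
$$V(z)\le\|w\|^2+\alpha\|v\|^2\le2\big(\|x\|^2+\alpha\|y^*\|^2\big)+2D,\tag{21}$$
and (18) again gives (19). ∎

**Remark 3.**

(i) These parameters give $B\beta\rho=\frac{1-\alpha}2\sqrt{\kappa/\alpha}$, whereas [1] requires $B\beta\rho\le1$.

(ii) Consider a plain finite sum, that is, $B=1$ and $A_{\ell,1}=\mathrm{Id}$, with $m=1$ and $L\ge24$. Then $\chi=1$, $\alpha=12/L$, and $\kappa=L\beta/\sigma$ is the usual condition number of the averaged objective. Algorithm 1 reduces $\mathsf EV$ by a factor $\epsilon$ in
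$$O\big((L+\sqrt{L\kappa})\log(1/\epsilon)\big)$$
iterations. This is the order of the lower bound in [11] for randomized methods with proximal oracles. When $\kappa\ge L$, it is better by a factor of order $\sqrt L$ than any tuning satisfying (17).

(iii) For arbitrary data and $m=1$, the inequality $\|A\|^2\le LX^2$ gives $\alpha\kappa\le4B\beta X^2/\sigma$ in setting (ii). The rate of Algorithm 2 thus depends on the norm of one sample instead of the norm of the whole data matrix.

## 4 Sparse logistic regression

The training problems of [1] combine a sparsity-inducing norm with the logistic loss, and they are not strongly convex. The logistic loss is however $1$-Lipschitz, as is the hinge loss, for which [1] allows only $\rho=0$. A large shift gives an accelerated bound in this setting too.

**Proposition 5.** *Assume that every $h_\ell$ is $1$-Lipschitz and that Problem 1 has a solution of norm at most $R_0>0$. Run Algorithm 2 from $(t,s)=0$, with $\mu=1$, with $\alpha$ and $\tau_b$ as in Proposition 4(ii), and with $\hat\gamma=\sqrt{\alpha BL}/(\|A\|R_0)$. Then, for every $k\ge1$,*
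$$\mathsf EF\Big(\frac1k\sum_{i=0}^{k-1}x^{[i]}\Big)-\min F\lesssim\frac{\sqrt{\alpha BL}\,\|A\|R_0}{pk}.$$

*Proof.* Set $\Lambda=\sqrt{BL/\hat\gamma}$, so that the right side equals $\alpha\Lambda^2/(pk)$. The rescaled function $h$ is $\Lambda$-Lipschitz. Center the variables at the given solution. Then $\|\bar v\|\le\Lambda$, and the centered $h$ is $2\Lambda$-Lipschitz.

Inequalities (20) and (21) used neither smoothness nor strong convexity, and they hold for every $\hat\gamma$. By (21),
$$V(z^{[0]})\le\hat\gamma\|A\|^2R_0^2+\alpha\Lambda^2=2\alpha\Lambda^2.$$
Summing (20) and using $V\ge\alpha\|\cdot\|^2/2$, we obtain
$$p\sum_i\mathsf EG^{[i]}\lesssim\alpha\Lambda^2,\qquad p\sum_i\mathsf E\|\delta^{[i]}\|^2\lesssim\Lambda^2,\qquad\sup_i\mathsf E\|z^{[i]}\|^2\lesssim\Lambda^2.$$

Let a tilde denote the average over $0\le i<k$. The vector $z^{[k]}-z^{[0]}-p\eta k(\tilde d,\tilde\delta)$ is a sum of martingale differences. Its second moment is at most $p\eta^2\sum_i\mathsf E\|\delta^{[i]}\|^2\lesssim\Lambda^2$. Hence
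$$\mathsf E\|(\tilde d,\tilde\delta)\|\lesssim\Lambda/(pk).$$

In the centered variables, the objective gap is $f(\tilde x)+h(K\tilde x)$. By (5), $K\tilde x-\tilde y=\alpha(K\tilde d-\tilde\delta)$. Convexity and (7) then give
$$f(\tilde x)+h(K\tilde x)\le\tilde G+2\alpha\Lambda\|K\tilde d-\tilde\delta\|.$$
Since $\|K\|=1$, taking expectations proves the result. ∎

For $B=m=1$, we have $\alpha\|A\|^2\le4X^2$. The averaged criterion $F/L$ is therefore minimized to expected accuracy $\epsilon$ after $O(1+\sqrt L\,XR_0/\epsilon)$ single-sample iterations. This square-root dependence on $L$ is the one known for variance-reduced primal-dual methods [16].

## 5 Conclusion

Under random sampling, the strong convexity shifted by the Douglas–Rachford method of [1] need not be present in the conjugate losses. It can be as large as the batch size and the leverage scores allow. Exceeding the smoothness bound is necessary for sampling to reduce the worst-case order of work, and it suffices to reach the optimal order on finite sums.

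Our sharpness result concerns mean-square stability for large primal steps, and it leaves a factor of two for intermediate batch sizes. We have not determined whether the assumption $c<1/2$ can be removed for Algorithm 1, nor treated random activation of the primal blocks.
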